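# A Nyquist Barrier for Parallel Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parallel Orthogonal Matching Pursuit (POMP) selects frequencies for MRI parallel excitation from a Fourier dictionary that is restricted to a region of interest, and is therefore oversampled. We ask whether POMP can exploit this oversampling. We work with a continuous region in dimension $d$, the full frequency lattice, and a bounded number of selections per iteration. For arbitrary bounded coil sensitivities and any target, we prove that the selected frequencies have at most the Nyquist density of the region. We then consider a uniform target on a convex region, with Gaussian coils of a common width. A fixed low-pass design reaches error $\varepsilon$ with $O(\log^d(1/\varepsilon))$ frequencies, whereas POMP needs at least a constant multiple of $(\log(1/\varepsilon)/\log\log(1/\varepsilon))^{d+1}$. This lower bound is deterministic for any number of coils in one dimension, and for one coil or a symmetric opposed pair in any dimension. For any number of coils in any dimension, it holds in expectation when the selected frequencies receive a random jitter of arbitrarily small fixed size.**

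## I. Introduction

The frequencies of a slice-selective MRI pulse can be chosen in two ways. One may fix a block of low frequencies in advance, or one may adapt the frequencies to the coils. In either case the goal is an approximation

$$y(x)\approx\sum_{k=1}^K S_k(x)\sum_{\lambda\in\Lambda}b_{k,\lambda}e^{i\lambda\cdot x},\qquad x\in\Omega, \tag{1}$$

where $y$ is the desired profile, $\Omega$ is the region of interest, and $S_k$ is the sensitivity of the $k$th coil. Each frequency costs one subpulse, so $\Lambda$ should be small. Convex optimization was proposed for this problem in [2]. Maleh, Yoon and Gilbert [1] introduced the much faster greedy algorithm POMP, and greedy selection was developed further in [3].

The guarantees in [1] assume incoherent dictionaries. Its authors point out that this assumption fails in (1), because the profiles concentrate at adjacent, highly correlated frequencies, and they respond by selecting all frequencies above a threshold. Yet adjacent frequencies are also a resource: they are the reason that Fourier series on a subregion approximate nonperiodic analytic functions exponentially well [15], [16]. We ask whether POMP, with or without thresholding, can make use of this resource.

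Existing results do not decide the question. Comparisons of greedy and best approximation assume incoherence or restricted isometry conditions [4], [5]. The analyses of oversampled Fourier dictionaries in [6], [7] concern signals made of a few well separated frequencies. The lower bounds in [8], [9] use dictionaries constructed for the purpose.

We prove that, with a bounded number of selections per iteration, POMP never exceeds the Nyquist density of $\Omega$ on large blocks of frequencies. Density bounds of this form are known for interpolating and uniformly minimal sets [10], [11], but neither property is assumed here. Nyquist spacing was also observed numerically for a target-independent greedy rule in [12].

We then show that greedy selection has a cost. For a uniform target, a convex region and Gaussian coils of a common width, POMP needs almost a full extra factor of $\log(1/\varepsilon)$ frequencies compared with the low-pass design. For general arrays in dimension $d\ge2$, this statement assumes a small random jitter of the frequencies.

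Both proofs compare a product of greedy pivots with a product of singular values. This device is known from upper bounds for greedy methods [13], [14]. To obtain a lower bound from it, we show that a single accurate approximation forces many small singular values.

## II. The Frequencies Selected by POMP

We first fix the model. Let $\Omega\subset(-\pi,\pi)^d$ be compact with positive measure, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. Write $e_z(x)=e^{z\cdot x}$ for $z\in\mathbb C^d$. Given $S_1,\dots,S_K\in L^\infty(\Omega)$, the atoms are $\phi_k^\lambda=S_ke_{i\lambda}$ with $\lambda\in\mathbb Z^d$. This is the continuous version of the dictionary in [1].

Start from $r_0=y\in L^2(\Omega)$. Iteration $t$ selects a nonempty batch $B_t$ of frequencies. The residual $r_t$ is $y$ minus its projection onto all $K$ atoms of all frequencies selected so far. Put

$$c_t(\lambda)=\max_k|\langle\phi_k^\lambda,r_{t-1}\rangle|,\qquad M_t=\max_{\lambda\in\mathbb Z^d}c_t(\lambda).$$

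The run stops if $M_t=0$.

**Definition 1.** *Let $0<\theta\le1$. A run is $(\theta,m)$-greedy if, for every $t$, we have $|B_t|\le m$ and $c_t(\lambda)\ge\theta M_t$ for all $\lambda\in B_t$.*

This covers the selection rules of [1]. POMP and POMP$_p$, which maximize an $\ell_p$ norm of the $K$ correlations, are $(1/K,1)$-greedy. POMP$_{\rm proj}$ maximizes the norm of the projection onto $\phi_1^\lambda,\dots,\phi_K^\lambda$. That norm is comparable to $c_t(\lambda)$, because the Gram matrix of these atoms does not depend on $\lambda$. Thresholding at level $\tau$ multiplies $\theta$ by $\tau$, and $m$ is then the size of the largest batch.

The threshold may also be set relative to the second largest correlation. To see this, take a smooth periodic $\chi$ that has mean zero and equals one on $\Omega$. Then $\langle\phi_k^\lambda,r\rangle=\sum_{\xi\ne0}\hat\chi(\xi)\langle\phi_k^{\lambda+\xi},r\rangle$, so the second largest value of $c_t$ is at least $M_t/\|\hat\chi\|_{\ell_1}$.

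**Proposition 1.** *Let $\alpha=|\Omega|/(2\pi)^d$. In a $(\theta,m)$-greedy run, every cube of $L^d$ lattice points contains at most $(\alpha+o(1))L^d$ selected frequencies as $L\to\infty$. The $o(1)$ term depends only on $\Omega$, $\theta$ and $m$.*

*Proof:* By modulating $y$, we may take the cube to be $\{0,\dots,L-1\}^d$. Let $\lambda_1,\dots,\lambda_J$ be the selected frequencies in it, in order of selection. For each $j$, let $r$ be the residual from which $\lambda_j$ was selected, let $k$ be a coil with the largest correlation at $\lambda_j$, and set

$$q_j(\xi)=\langle\phi_k^\xi,r\rangle/\langle\phi_k^{\lambda_j},r\rangle .$$

Then $|q_j|\le1/\theta$ on $\mathbb Z^d$, $q_j(\lambda_j)=1$, and $q_j$ vanishes on all earlier batches.

For each $s<j$ with $\lambda_s$ in the same batch as $\lambda_j$, choose a coordinate $l$ in which they differ. Let $P_j(\xi)$ be the product of the corresponding factors $(\xi_l-\lambda_{s,l})/(\lambda_{j,l}-\lambda_{s,l})$. The matrix $U=(q_j(\lambda_s)P_j(\lambda_s))_{j,s}$ is triangular with unit diagonal, and $\|U\|\le L^{m+d}/\theta$.

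We now show that $U$ is close to a matrix of small rank. Fix a small $\kappa>0$ and a smooth $w$, supported in $(-\kappa,1+\kappa)^d$, that equals one on $[0,1]^d$. Put $L'=\lceil(1+2\kappa)L\rceil$ and $X=(2\pi/L')\mathbb Z^d$ modulo $2\pi$. Discrete Fourier inversion gives

$$U_{js}=L'^{-d}\sum_{x\in X}u_j(x)e^{i\lambda_s\cdot x},\qquad u_j(x)=\sum_\xi q_j(\xi)\hat g_{j,x}(\xi), \tag{2}$$

where $g_{j,x}(v)=\sum_\xi P_j(\xi)w(\xi/L)e^{i\xi\cdot(v-x)}$.

The functional $g\mapsto\sum_\xi q_j(\xi)\hat g(\xi)$ is a multiple of $\langle S_kg,r\rangle$, so it depends only on $g|_\Omega$. We may therefore replace $g_{j,x}$ by $\chi g_{j,x}$, where $\chi$ is a smooth cutoff equal to one on $\Omega$ and supported within $\kappa/2$ of it. Suppose that $x$ is at distance at least $\kappa$ from $\Omega$ on the torus. By Poisson summation, $g_{j,x}$ and its derivatives of order at most $d+1$ are $O(L^{-p})$ on the support of $\chi$, for every $p$. Hence

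$$|u_j(x)|\le\theta^{-1}\|\widehat{\chi g_{j,x}}\|_{\ell_1}\le C_pL^{-p}.$$

Let $n$ be the number of remaining points of $X$. For large $L$ we have $n\le|\Omega_{2\kappa}|(L'/2\pi)^d$, where $\Omega_{2\kappa}$ is the $2\kappa$-neighborhood of $\Omega$. By (2), $U$ is within $C_pL^{d-p}$ in norm of a matrix of rank at most $n$. If $J>n$, it follows that

$$1=|\det U|\le(L^{m+d}/\theta)^n(C_pL^{d-p})^{J-n}.$$

For large $L$ this gives $(J-n)(p-d-1)\le n(m+d+1)$. Since $|\Omega_{2\kappa}|\to|\Omega|$ as $\kappa\to0$, taking $\kappa$ small and $p$ large completes the proof. ∎

The constant $\alpha$ can be attained. Take $\Omega=[-\pi/2,\pi/2]^d$, $K=1$, $S_1=1$ and $y=\sum_j10^{-j}e_{i\mu_j}$, where $\mu_j$ enumerates $2\mathbb Z^d$. These terms are orthogonal, distinct atoms have normalized correlation at most $2/\pi$, and $2/\pi+1/9<1$. Thus POMP selects exactly $2\mathbb Z^d$.

For the disc used in the experiment of [1], $\alpha\approx0.56$. Whatever the coils, a greedy run with bounded batches leaves about 44% or more of every large block of frequencies unused.

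## III. Parallel Excitation with Gaussian Coils

From now on $\Omega$ is convex, $y=1$, and

$$S_k=Se_{a_k},\qquad S(x)=e^{-\beta|x|^2},\qquad \beta>0,$$

where $a_1,\dots,a_K\in\mathbb C^d$ are distinct modulo $i\mathbb Z^d$. Up to scalars, these are Gaussians of a common width with arbitrary centers and linear phases. We call $a_k+i\lambda$ a *node*. Choose $0<\delta\le1$ so that any two distinct nodes differ by at least $\delta$ in some coordinate.

**Definition 2.** *Fix $0<\eta\le\delta/4$. In a jittered run, each batch is selected from the lattice as in Definition 1. Each selected $\lambda$ is then replaced by $\lambda+\zeta$ before the projection, where the $\zeta$ are independent and uniform on $[-\eta,\eta]^d$. The corresponding nodes are $a_k+i(\lambda+\zeta)$.*

Positive constants $c,C$ may change from line to line. They depend only on $\Omega$, the coils, $\theta$ and $\eta$. We take $\varepsilon$ small in terms of the same data, and write

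$$A=\log(1/\varepsilon),\qquad T_*=(A/\log A)^{d+1}.$$

Our benchmark is the standard windowed Fourier extension [15]. We include the proof to show that it does not need large amplitudes.

**Proposition 2.** *There is a trigonometric polynomial $p$, with at most $CA^d$ frequencies and coefficients of $\ell_2$ norm at most $C$, such that $\|1-S_1p\|\le\varepsilon$.*

*Proof:* Choose a closed cube $B\subset(-\pi,\pi)^d$ whose interior contains $\Omega$. Let $w$ be the convolution of $1_B$ with the Gaussian density of covariance $I/N$. Then $1-w\le Ce^{-cN}$ on $\Omega$, and

$$|w(x+iv)|\le Ce^{N|v|^2/2-N\operatorname{dist}(x,B)^2/4}.$$

For large $N$, the periodization of $w/S_1$ is therefore bounded by $C$ and is within $Ce^{-cN}$ of $1/S_1$ on $\Omega$. Shifting the contour by a unit vector bounds its Fourier coefficients by $Ce^{N/2-|\lambda|}$. Truncate to $|\lambda|\le N$ and take $N=CA$. ∎

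Our main result is that greedy selection cannot match this benchmark.

**Proposition 3.** *(a) Suppose that $d=1$, or that $K=1$, or that $K=2$ with $\Omega=-\Omega$ and $a_2=-\bar a_1$. Then every $(\theta,m)$-greedy run that reaches $\|r_t\|\le\varepsilon$ selects at least $cT_*/m$ frequencies.*

*(b) For all $d$ and $K$, the probability that a jittered $(\theta,m)$-greedy run reaches $\|r_t\|\le\varepsilon$ with at most $T$ frequencies is at most $CmT/T_*$. In particular, the expected number of frequencies needed is at least $cT_*/m$.*

The proof uses four lemmas. The first is a standard fact from potential theory.

**Lemma 1.** *Let $\Delta$ be an open polydisc, let $z_0\in\Delta$, and let $I\subset\Delta$ be a product of closed segments or circles, one in each coordinate. If $F$ is holomorphic on $\Delta$ and $|F|\le1$, then the mean of $\log|F|$ over $I$ is at least $C\log|F(z_0)|$. In one variable, $F$ has at most $C\log(1/|F(z_0)|)$ zeros in a given compact subset of $\Delta$. Here $C$ depends only on the geometry.*

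*Proof:* In one variable, $-\log|F|=h+\sum_jG(\cdot,z_j)$, where $h\ge0$ is harmonic, $G$ is the Green function, and the $z_j$ are the zeros. Harnack's inequality bounds the mean of $h$ by $Ch(z_0)$. It also bounds the mean of $G(\cdot,w)$ by $CG(z_0,w)$ when $w$ is near $\partial\Delta$. For the remaining $w$, that mean is bounded and $G(z_0,w)$ is bounded below. Both claims follow. In several variables, apply this to one coordinate at a time. ∎

The next lemma relies on an inequality of Kós [17] (see also [18]): if $g$ is a linear combination of $N$ exponentials $e^{\mu t}$ with $\operatorname{Re}\mu\ge0$, then $|g(0)|\le2N\|g\|_{L^2[0,1]}$. The triangularization in the proof follows the treatment of Müntz polynomials in [18].

**Lemma 2.** *Let $\Gamma\subset\mathbb C^d$ be finite, with real parts among the $\operatorname{Re}a_k$ and moduli at most $R$. Let $V$ be spanned by the $e_\gamma$, $\gamma\in\Gamma$, and by all polynomials up to some degree. Put $N=\dim V$. For $g\in V$,*

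$$\|\partial_jg\|\le(R+CN^{2d+1})\|g\|. \tag{3}$$

*If $W$ is smooth and $L\ge\sqrt d$, then*

$$\sum_{\xi}\Big|\int_\Omega Wg\,e_{-i\xi}\Big|^2\le C_W\frac{N^{3d+2}}{L}\|g\|^2, \tag{4}$$

*where the sum is over the $\xi\in\mathbb Z^d$ at distance greater than $L$ from $\{0\}\cup\operatorname{Im}\Gamma$.*

*Proof:* By convexity, every point of $\Omega$ is a vertex of a parallelepiped in $\Omega$ of volume at least $c$. On any segment in $\Omega$, the function $g$ is a limit of sums of at most $N$ exponentials whose exponents have bounded real parts. A fixed exponential factor makes these real parts nonnegative. Applying Kós's inequality in each of the $d$ edge directions gives

$$\sup_\Omega|g|\le CN^d\|g\|. \tag{5}$$

Apply Gram–Schmidt to the monomials, in order of degree, and then to the exponentials. Let $v_s$ be the resulting basis and $\gamma^s$ the exponent of the $s$th generator, with $\gamma^s=0$ for monomials. Then

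$$\partial_jv_s=\gamma^s_jv_s+\sum_{l<s}\mu_{ls}v_l .$$

For $l<s$ we have $\langle v_s,\partial_jv_l\rangle=0$. By the divergence theorem, $\mu_{ls}$ is thus the integral over $\partial\Omega$ of $v_s\bar v_l$ times a component of the unit normal. So $|\mu_{ls}|\le CN^{2d}$ by (5), which proves (3).

Next let $\xi^s$ be a lattice point nearest to $\operatorname{Im}\gamma^s$, and regard $\psi_s=1_\Omega We_{-i\xi^s}v_s$ as a function on the torus. It is bounded by $C_WN^d$ and has total variation at most $C_WN^{2d+1}$. Therefore

$$\int|\psi_s(x+h)-\psi_s(x)|^2\,dx\le C_WN^{3d+1}|h|.$$

Averaging over $h\in[-1/L,1/L]^d$ and using Parseval's identity gives $\sum_{|\xi|\ge L/2}|\hat\psi_s(\xi)|^2\le C_WN^{3d+1}/L$. Expanding $g$ in the $v_s$ and applying Cauchy–Schwarz proves (4). ∎

Now consider a $(\theta,m)$-greedy run, jittered or not, and stop it as soon as $\|r_t\|\le\varepsilon$. Let $\Gamma_t$ be the set of nodes after $t$ iterations. The nodes are distinct, almost surely so in the jittered case. With $f(x)=e^{\beta x\cdot x}$, we have $r_t=S(f-p_t)$ for some $p_t\in\operatorname{span}\{e_\gamma:\gamma\in\Gamma_t\}$. Define

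$$\rho_t=S\overline{r_{t-1}},\qquad F_t(z)=\int_\Omega e_z\rho_t .$$

The function $F_t$ vanishes on $\Gamma_{t-1}$, and $F_t(a_k+i\lambda)=\langle\phi_k^\lambda,r_{t-1}\rangle$.

Fix a Taylor polynomial $f_0$ of $f$, of degree at most $CA$, such that $|f-f_0|\le\varepsilon^2$ on the polydisc $|z_j|\le\pi+1$. We always apply Lemma 2 with polynomials up to this degree and at most $KT_*$ nodes, so that $N\le A^C$.

**Lemma 3.** *Suppose that $\|r_{t-1}\|>\varepsilon$ and that at most $T_*$ frequencies were selected before iteration $t$. Then $M_t\ge A^{-C}\|\rho_t\|$, and $|\gamma|\le A^C$ for all $\gamma\in\Gamma_t$.*

*Proof:* We have

$$\overline{F_t(a_k+i\xi)}=\int_\Omega S^2\overline{e_{a_k}}\,(f-p_{t-1})\,e_{-i\xi}.$$

By Parseval's identity, the sum of $|F_t(a_k+i\xi)|^2$ over $\mathbb Z^d$ is at least $c\|\rho_t\|^2$. Apply (4) to $g=f_0-p_{t-1}$, and use $\|f-f_0\|\le C\varepsilon\|\rho_t\|$. The $\xi$ farther than $L$ from $\{0\}\cup\operatorname{Im}\Gamma_{t-1}$ contribute at most

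$$(A^C/L+C\varepsilon^2)\|\rho_t\|^2 \tag{6}$$

to this sum. When $L$ is a large fixed power of $A$, this is less than half of the sum. There are at most $A^C$ other terms, which proves the bound on $M_t$.

A larger fixed power of $A$ makes (6) smaller than $\theta^2M_t^2$. Every frequency in $B_t$ is therefore within $A^C$ of $\{0\}\cup\operatorname{Im}\Gamma_{t-1}$. The same holds at each earlier iteration, and there are at most $T_*$ of those, so $|\gamma|\le A^C$ on $\Gamma_t$. ∎

The key step is that one accurate approximation makes the selected exponentials nearly dependent in many directions. We find these directions by differentiating the approximation.

**Lemma 4.** *Suppose that the run reaches error $\varepsilon$ with $T\le T_*$ frequencies, and let $\Gamma$ be its final set of nodes. Define $\Psi:\mathbb C^\Gamma\to L^2(\Omega)$ by $\Psi b=\sum_\gamma b_\gamma e_\gamma$, and let $\operatorname{vol}\Psi$ be the product of its singular values. Then*

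$$\log\operatorname{vol}\Psi\le(CT-cT_*)\log A .$$

*Proof:* Choose $b$ with $\|f-\Psi b\|\le C\varepsilon$. For a polynomial $P$, let $|P|_1$ be the sum of the moduli of its coefficients. Let $n$ be the largest even integer not exceeding $c_1A/\log A$, where $c_1>0$ is a small constant.

Apply (3) and Lemma 3 to $f_0-\Psi b$, and Cauchy's estimates to $f-f_0$. For $\deg P\le2n$, we obtain

$$\|P(\partial)(f-\Psi b)\|\le A^{Cn}\varepsilon|P|_1\le\varepsilon^{1/2}|P|_1. \tag{7}$$

The last inequality holds if $c_1$ is small enough, and we may also arrange that $n^n\le\varepsilon^{-1/4}$.

Let $Y$ be a centered Gaussian vector with covariance $2\beta I$, and put $\mathcal HP(z)=\mathbb E\,P(z+Y)$. Since $f(x)=\mathbb E\,e^{Y\cdot x}$, we have

$$P(\partial)f(x)=f(x)\,\mathcal HP(2\beta x),\qquad \mathcal H^{-1}P(z)=\mathbb E\,P(z+iY). \tag{8}$$

The polynomial $H(z)=\mathbb E(z+iY_1)^n$ is a scaled Hermite polynomial, so its zeros are real. It satisfies $|H(0)|\ge C^{-n}n^{n/2}$, and $|H|\le C^nn^{n/2}$ on any fixed disc. Apply Lemma 1 to $H/(C^nn^{n/2})$ on the segments $\operatorname{Re}a_{k,1}-[0,1]$ and sum over $k$. This yields one $s\in[0,1]$ such that $|H(\operatorname{Re}a_{k,1}-s)|\ge C^{-n}n^{n/2}$ for every $k$.

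Set $Q(z)=H(z_1-s)$. A polynomial with real zeros increases in modulus as we move vertically away from the real axis. Together with (8), this gives

$$|Q(\gamma)|\ge C^{-n}n^{n/2}\ \ (\gamma\in\Gamma),\qquad |Q|_1\le n^n,\qquad Q(\partial)f=(2\beta x_1-s)^nf. \tag{9}$$

Now put $\ell=\lfloor n/8\rfloor$, and let $P$ have degree at most $\ell$ and $|P|_1=1$. Define

$$u'_\gamma=P(\gamma)b_\gamma,\qquad u_\gamma=Q(\gamma)u'_\gamma .$$

Since $\Psi u=P(\partial)Q(\partial)\Psi b$, equations (7) and (9) and Cauchy's estimates give

$$\|\Psi u\|\le\|P(\partial)[(2\beta x_1-s)^nf]\|+n^n\varepsilon^{1/2}\le C^n\ell^\ell. \tag{10}$$

In the other direction, the formula for $\mathcal H^{-1}$ gives $1\le C^\ell\ell^\ell|\mathcal HP|_1$. Expansion in Legendre polynomials on a cube inside $\Omega$ gives $|\mathcal HP|_1\le C^\ell\|\mathcal HP(2\beta\,\cdot)\|$. As $f\ge1$, equations (7) and (8) imply

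$$\|\Psi u'\|\ge\|P(\partial)f\|-\varepsilon^{1/2}\ge C^{-n}\ell^{-\ell}.$$

Since $\|\Psi\|\le C\sqrt T\le A^C$, we conclude from (9) that

$$\|u\|_2\ge C^{-n}A^{-C}n^{n/2}\ell^{-\ell}. \tag{11}$$

By (11), the linear map $P\mapsto u$ is injective, so its range has dimension $\binom{\ell+d}{d}\ge cn^d$. On this range, (10) and (11) show that

$$\|\Psi u\|\le C^nA^Cn^{-n/4}\|u\|_2\le n^{-n/5}\|u\|_2 .$$

Thus at least $cn^d$ singular values are at most $n^{-n/5}$, and the others are at most $A^C$. The lemma follows because $n^{d+1}\log n\ge cT_*\log A$. ∎

*Proof of Proposition 3:* We may assume that $T\le T_*$. For a node $\gamma$ added in iteration $t$, let $D_\gamma$ be the distance from $e_\gamma$ to $\operatorname{span}\{e_{\gamma'}:\gamma'\in\Gamma_{t-1}\}$. Since $F_t$ vanishes on $\Gamma_{t-1}$, Cauchy–Schwarz gives

$$D_\gamma\ge|F_t(\gamma)|/\|\rho_t\|. \tag{12}$$

Suppose that the run reaches error $\varepsilon$ with at most $T$ frequencies. List the nodes in order of selection, with an arbitrary order inside each batch. Then $\operatorname{vol}\Psi$ is the product of the distances from each $e_\gamma$ to the span of its predecessors.

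For each predecessor $\gamma'$ of $\gamma$ in the same batch, choose $j$ with $|\gamma_j-\gamma'_j|\ge\delta/2$. Consider the product of the operators

$$(\partial_j-\gamma_j')/(\gamma_j-\gamma_j').$$

It fixes $e_\gamma$, annihilates these $e_{\gamma'}$, and preserves the span belonging to $\Gamma_{t-1}$. It has at most $Km$ factors, so its norm on $V$ is at most $A^{Cm}$ by (3) and Lemma 3. The distance from $e_\gamma$ to the span of all its predecessors is therefore at least $A^{-Cm}D_\gamma$. Comparing with Lemma 4, we obtain

$$Z:=\sum_\gamma\log^+(1/D_\gamma)\ge(cT_*-CmT)\log A. \tag{13}$$

It remains to bound $Z$ from above. If $\lambda\in B_t$, then Definition 1 and Lemma 3 provide a coil $k^*$ with

$$|F_t(a_{k^*}+i\lambda)|\ge A^{-C}\|\rho_t\|. \tag{14}$$

Moreover, $|F_t(i\lambda+z)|\le C\|\rho_t\|$ on a fixed polydisc that contains the unit polydiscs around all the $a_k$. We will apply Lemma 1 to this normalized function with $z_0=a_{k^*}$.

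For part (a), we claim that $D_\gamma\ge A^{-C}$ for every node. This gives $Z\le CT\log A$, and (13) then gives $T\ge cT_*/m$.

If $K=1$, the claim follows from (12) and (14). For the opposed pair, the antilinear isometry $g(x)\mapsto\overline{g(-x)}$ fixes $y$ and exchanges $\phi_1^\lambda$ and $\phi_2^\lambda$. It therefore fixes every residual. The two correlations at $\lambda$ have equal moduli, so (12) and (14) apply to both nodes.

Now let $d=1$ and $\Omega=[x_-,x_+]$. Let $z_1,\dots,z_J$ be the zeros of $F_t$ in $|z-\gamma|<\delta/2$, counted with multiplicity, and put $G(z)=F_t(z)/\prod_l(z-z_l)$. No point of $\Gamma_{t-1}$ lies in this disc, so $G$ still vanishes on $\Gamma_{t-1}$. By Lemma 1 and (14), we have $J\le C\log A$, and the mean of $\log(|F_t|/\|\rho_t\|)$ over the boundary circle is at least $-C\log A$. Jensen's formula then gives $|G(\gamma)|\ge A^{-C}\|\rho_t\|$.

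Dividing $\int_\Omega e_z\rho$ by $z-z_l$, where $z_l$ is one of its zeros, replaces $\rho$ by

$$\int_x^{x_+}\rho(v)e^{z_l(v-x)}\,dv .$$

This has norm at most $C\|\rho\|$, since $\operatorname{Re}z_l$ is bounded. Hence $G(z)=\int_\Omega e_z\tilde\rho$ with $\|\tilde\rho\|\le C^J\|\rho_t\|\le A^C\|\rho_t\|$. Using $G$ in place of $F_t$ in (12) proves the claim.

For part (b), condition on the past and on the current lattice batch. The node $\gamma=a_k+i(\lambda+\zeta)$ is uniformly distributed on a product of segments. By Lemma 1, (12) and (14), the conditional expectation of $\log^+(1/D_\gamma)$ is at most $C\log A$.

Let $Z_T$ be the sum of these quantities over the nodes of the first $T$ frequencies, or of all frequencies if the run stops sooner. Then $\mathbb EZ_T\le CT\log A$. If the run succeeds with at most $T$ frequencies, then $Z_T$ satisfies (13). When $CmT\le cT_*/2$, Markov's inequality bounds the probability of success by $CT/T_*$. Otherwise the asserted bound is trivial after increasing $C$. The bound on the expected number of frequencies follows by taking $T$ to be a small multiple of $T_*/m$. ∎

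Table I compares the two designs for bounded $m$.

| Design | $d=1$ | $d=2$ |
|---|---|---|
| Low-pass | at most $CA$ | at most $CA^2$ |
| POMP | at least $c(A/\log A)^2$ | at least $c(A/\log A)^3$ |

TABLE I. Frequencies needed for error $e^{-A}$. The POMP row holds under the assumptions of Proposition 3(a), or in expectation for jittered runs.

In the cases of Proposition 3(a), with $m$ bounded, the error of POMP after $CT$ frequencies cannot be bounded by any power of $T$ times the best $T$-frequency error. Thus the comparison with best approximation in [1, Proposition 2] has no analogue for these excitation dictionaries. In the same cases, thresholding can match the low-pass design only if some batch contains at least $cA/(\log A)^{d+1}$ frequencies.

## IV. Conclusion

With bounded batches, POMP leaves the oversampling of the excitation dictionary unused, for any coils and any target. For the Gaussian arrays of Section III, greedy selection is asymptotically worse than a fixed low-pass design. The rate of Proposition 2 can be restored by adding the lowest unused frequency after each greedy iteration, regardless of its correlation.

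These results are asymptotic, and they do not conflict with the good performance reported in [1] for a fixed grid. We have not proved a matching upper bound for POMP, so the exponent $d+1$ may not be optimal. We also do not know whether the jitter can be removed for general arrays when $d\ge2$.
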